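# Minimizing an Arbitrary Eigenvalue Globally in Polynomial Time, with a Linear Loss in the Index

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the minimization of the $k$-th largest eigenvalue of an $n\times n$ symmetric matrix $A(x)$ that depends affinely on $m$ variables. For $k\ge2$ the problem is nonconvex, and we ask what can be guaranteed globally. Suppose that the data are rational, that the feasible set is a well-bounded convex body with a separation routine, and that $K=2(m+1)(k-1)+1\le n$. We give a deterministic algorithm that finds a feasible $\hat x$ with $\lambda_K(A(\hat x))\le\min_x\lambda_k(A(x))+\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$. It needs no assumption on multiplicities, transversality or complementarity. Conversely, for every fixed $k\ge2$, the factor $2(m+1)$ cannot be replaced by a computable function that is $o(m)$ unless FPT = W[1], nor by $m^{1-\delta}$ with $\delta>0$ unless P = NP. As an application, it is NP-hard to distinguish semidefinite systems of order $n$ that have a solution of rank one from those that have no solution of rank at most $n^{1-\delta}$.

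**KEYWORDS** Arbitrary eigenvalue; global optimization; inertia; matrix scaling; hardness of approximation; rank minimization

**MATHEMATICAL SUBJECT CLASSIFICATION** 90C26; 90C22; 15A18; 68Q17

## 1. Introduction

Many problems in design, control and combinatorial optimization ask for parameters that make some eigenvalues of a symmetric matrix small; see the survey [1]. Write $\lambda_1\ge\dots\ge\lambda_n$ for the ordered eigenvalues, and let
$$A(x)=A_0+\sum_{i=1}^m x_iA_i .$$
The sums $f_k(x)=\lambda_1(A(x))+\dots+\lambda_k(A(x))$ are convex. Their duality theory is developed in [2], and second-order methods for the largest eigenvalue appear in [3, 4].

Huang, Lu, Yuan and Li [5] apply the $\mathcal{VU}$-decomposition to $f_k$, and then to an individual eigenvalue, written as $f_k-f_{k-1}$. This leads to the model problem
$$(P)\qquad \min_{x\in\mathcal X}\ \lambda_k(A(x)),$$
where $\mathcal X\subset R^m$ is convex. Their analysis is local and requires $\lambda_k$ to be the first member of its group of equal eigenvalues. They leave the other cases open. Further local results include directional derivatives of all eigenvalues [6], second-order variational analysis of leading eigenvalues [7], and a Morse theory for generic families [8]. Global methods exist for a small number of variables [9], but come without a running time bound polynomial in $m$.

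The purpose of this article is to find out what a polynomial-time algorithm can guarantee for $(P)$ on every instance. Minimizing a convex sum instead of $\lambda_k$ gives essentially no guarantee. For example, take $\mathcal X=[0,1]$ and $A(x)=\mathrm{diag}(n(1-x),x,\dots,x)$. Then $\lambda_2(A(0))=0$, while at every minimizer of every $f_j$ there are $n-1$ eigenvalues that are at least $n/(n+1)$.

We measure quality by the index of the eigenvalue that is brought down to the optimal level. The inequality $\lambda_k\le c$ says that at most $k-1$ eigenvalues exceed $c$, and we allow this number to grow by a factor $\rho$:
$$\lambda_{\rho(k-1)+1}(A(\hat x))\ \le\ \min_{x\in\mathcal X}\lambda_k(A(x))+\varepsilon. \tag{1.1}$$
For diagonal matrices this is the problem of violating few linear inequalities. There the factor $m+1$ can be attained [10], no constant factor can be attained unless P = NP [11], and each fixed $k$ is handled exactly by enumeration. The algorithm of [10] deletes small infeasible subsystems, which is not possible when the eigenvectors move with $x$. For the related problem of rank minimization, convex surrogates are known to succeed under hypotheses such as restricted isometry [12].

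Our contributions are as follows. Data are rational and written in binary, and polynomial time means polynomial in the input length and $\log(1/\varepsilon)$.

1. If $\mathcal X$ is a well-bounded convex body with a separation routine, then (1.1) is attained in deterministic polynomial time with $\rho=2(m+1)$, provided that the index on the left is at most $n$ (Theorem 4.1).
2. For every fixed $k\ge2$, no polynomial algorithm attains a computable $\rho=o(m)$ unless FPT = W[1], and none attains $\rho=m^{1-\delta}$ with $\delta>0$ unless P = NP (Theorem 4.3). Under the first hypothesis the best factor therefore has order $m$, already for the second largest eigenvalue.
3. For every $\delta\in(0,1)$, it is NP-hard to distinguish semidefinite systems of order $n$ with a solution of rank one from those with no solution of rank at most $n^{1-\delta}$ (Theorem 5.1). In terms of the number of equations, this nearly reaches the rank bound of Barvinok [13] and Pataki [14].

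To our knowledge, neither a polynomial-time factor independent of $n$ nor a matching lower bound was previously available for $(P)$.

The proofs adapt several known ideas. The algorithm rescales the matrices by a congruence. This is a matrix version of Forster's transformation [15] and a relative of tensor scaling [16]. In the diagonal case it computes an approximate centerpoint, a task for which Cherapanamjeri [17] used Forster's transformation.

The lower bound starts from a polyhedron whose projection lies above a parabola, in the manner of Pardalos and Vavasis [18] and Matsui [19]. We amplify its gap using moment and localizing matrices [20] and reweighting by squares [21]. Monomial liftings were used to widen rank gaps over finite fields in [22]. We also recall, without precise references, uses of moment or Hankel matrices in 2026 work of Guruswami, Ren and Tang on a promise rank problem over finite fields, and of OpenAI on the closest vector problem. No result of those two works is used here.

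The article is arranged as follows. Section 2 collects notation and standard tools. Section 3 constructs global affine minorants of an arbitrary eigenvalue. Section 4 gives the algorithm and the lower bound. Section 5 treats rank minimization, and Section 6 concludes.

## 2. Preparation and preliminary results

### 2.1. Basic notation and terminology

Let $S_n$ be the space of real symmetric $n\times n$ matrices, with $\langle M,M'\rangle=\mathrm{tr}\,MM'$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Euclidean norm of a vector is $|\cdot|$.

Let $\pi(M)$ be the number of positive eigenvalues of $M$. The Courant–Fischer theorem gives
$$\pi(Q^TMQ)\le\pi(M),\qquad \pi(M+M')\le\pi(M)+\pi(M'). \tag{2.1}$$
In particular, $M\preceq M'$ implies $\pi(M)\le\pi(M')$. Moreover, $\lambda_k(M)\le c$ if and only if $\pi(M-cI)\le k-1$. Throughout,
$$r=k-1,\qquad d=m+1,\qquad K=2dr+1 .$$

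**Definition 2.1.** A compact convex set $\mathcal X\subset R^m$ is *admissible* if it is given with the following.

(i) An integer $R_0$ such that $\mathcal X$ lies in the ball $B(0,R_0)$ and contains some ball of radius $1/R_0$.

(ii) A polynomial-time routine that, for rational $x$, either confirms $x\in\mathcal X$ or returns a rational $c\ne0$ with $\langle c,y-x\rangle\le0$ for all $y\in\mathcal X$.

**Definition 2.2.** Let $\rho$ map positive integers to positive integers. An algorithm has *index loss* $\rho$ for the index $k$ if it does the following. Given rational $A_0,\dots,A_m\in S_n$ with $\rho(m)r+1\le n$, an admissible $\mathcal X$ and a rational $\varepsilon\in(0,1]$, it returns a rational $\hat x\in\mathcal X$ satisfying (1.1) with $\rho=\rho(m)$.

### 2.2. Computational tools

**Proposition 2.1** (Symmetric elimination; see [23]). *For rational $M\in S_n$, a nonsingular rational $P$ such that $P^TMP$ is diagonal can be computed in polynomial time.*

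We can therefore compute $\pi(M)$. For $1\le j\le\pi(M)$ we can also compute an integer $n\times j$ matrix $Q$ with $Q^TMQ\succ0$.

**Proposition 2.2** (Central-cut ellipsoid method [24, Theorem 3.2.1 and its proof]). *Let $R_0$ and a rational $\nu_0>0$ be given. Suppose that a procedure answers each rational query $x\in R^m$ with a nonzero rational vector. In oracle-polynomial time one can generate queries $x_j$, with answers $c_j$, such that*
$$\mathrm{vol}\{y\in B(0,R_0):\ \langle c_j,y-x_j\rangle\le0\text{ for all }j\}<\nu_0 .$$
*The number and the lengths of the queries are polynomial in $m$ and in the lengths of $R_0$ and $\nu_0$.*

**Proposition 2.3** ([25, Theorem 10.5], with Cramer's rule). *Let $\mathcal L$ be a finite family of linear forms on $R^\nu$ with integer coefficients of modulus at most $M$, where $M\ge1$. If $\ell(\xi)\ge-\varepsilon$ for all $\ell\in\mathcal L$, where $\varepsilon\ge0$, then there is $\xi'$ such that*
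$$\ell(\xi')\ge0\quad(\ell\in\mathcal L),\qquad \|\xi-\xi'\|_\infty\le\nu!\,M^\nu\varepsilon .$$

Deciding whether a graph has a clique of size $\kappa$ is NP-complete, and it is W[1]-complete with parameter $\kappa$ [26]. The hypothesis FPT $\ne$ W[1] says that this problem cannot be solved in time $F(\kappa)$ times a polynomial in the input length, for any computable $F$.

We use an arithmetic form of the clique problem. An instance of SELECTION SUM consists of nonempty lists $E_1,\dots,E_s$ of nonnegative integers and an integer $b$. It is *solvable* if there are $a_i\in E_i$ with $\sum_ia_i=b$. We include the standard reduction for completeness.

**Lemma 2.1.** *SELECTION SUM is NP-hard, and it is W[1]-hard with parameter $s$.*

*Proof.* Take a simple graph on $\{1,\dots,h\}$ with at least one edge, and let $2\le\kappa\le h$. Write integers in base $2h+1$, with one digit for each ordered pair $(i,j)$ of distinct elements of $\{1,\dots,\kappa\}$. Digits not mentioned below are zero.

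For each $i$, form a list with one number for each vertex $u$. This number has the digit $h-u$ in all positions $(i,j)$. For each $i<j$, form a list with one number for each ordered pair $(u,v)$ of adjacent vertices. This number has the digit $u$ in position $(i,j)$ and $v$ in position $(j,i)$. Let every digit of $b$ equal $h$.

Each position receives contributions from only two lists, so no carries occur. A selection sums to $b$ exactly when it consists of $\kappa$ pairwise adjacent vertices and the edges between them. The reduction is polynomial, and $s=\kappa(\kappa+1)/2$. ∎

## 3. Affine minorants of an arbitrary eigenvalue

We first record how closely a convex function can follow $\lambda_k$ from below.

**Proposition 3.1.** *Let $\mathcal X$ be compact and convex, let $r\ge1$, and suppose that $dr+1\le n$. The convex envelope $\psi$ of $\lambda_k(A(\cdot))$ on $\mathcal X$ satisfies*
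$$\lambda_{dr+1}(A(x))\le\psi(x)\le\lambda_k(A(x)).$$
*In general, the index $dr+1$ cannot be replaced by $dr$.*

*Proof.* By [27, Corollary 17.1.5], $\psi(x)$ is the infimum of $\sum_{j=1}^d\alpha_j\lambda_k(A(x_j))$ over convex combinations $x=\sum_{j=1}^d\alpha_jx_j$ of points of $\mathcal X$. For each such combination,
$$A(x)-\sum_j\alpha_j\lambda_k(A(x_j))I=\sum_j\alpha_j\big(A(x_j)-\lambda_k(A(x_j))I\big).$$
By (2.1), this matrix has at most $dr$ positive eigenvalues. This proves the left inequality, and the right one holds by definition.

Now let $\mathcal X$ be a simplex. Let $A(x)$ be diagonal, containing each barycentric coordinate of $x$ exactly $r$ times and one further zero. Then $\lambda_k$ vanishes at the vertices, so $\psi\le0$. At the barycenter, $\lambda_{dr}=1/d$. ∎

Proposition 3.1 does not give an algorithm, because minimizing $\psi$ would determine the optimal value of $(P)$. We shall construct computable minorants at the cost of a factor two in the index.

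Let $r\ge1$. Take rational $B_0,\dots,B_m\in S_K$ with $B_0\succ0$ and $\det B_0\ge1$, and write $B(v)=\sum_{i=0}^mv_iB_i$ for $v\in R^d$. The following scheme looks for a congruence after which no member of this family is dominated by a few eigenvalues.

**Algorithm 1.** Scaling scheme, with rational tolerance $\varepsilon\in(0,1]$.

**Step 0. (Initialization)** Set
$$L=1+\sum_i\|B_i\|_F^2,\qquad \eta=L\Big(\frac{\varepsilon^2}{rL}\Big)^{2K},\qquad \zeta=\frac1{16K},\qquad Z=I_K .$$

**Step 1. (Test)** Compute
$$C_i=Z^TB_iZ,\qquad G=\eta I_d+\big(\langle C_i,C_j\rangle\big)_{i,j},\qquad S=\sum_{i,j}(G^{-1})_{ij}C_iC_j .$$
If $S\preceq\frac1{2r}I$, return $Y=ZZ^T/\mathrm{tr}\,C_0$.

**Step 2. (Contraction)** By Proposition 2.1, find a rational $u_0$ with $\|u_0\|_\infty=1$ and $u_0^TSu_0>|u_0|^2/(2r)$. Round $16K^3u_0$ to a nearest integer vector $u$. Replace $Z$ by
$$Z\Big(I-\zeta\,\frac{uu^T}{u^Tu}\Big),$$
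and go to Step 1.

**Theorem 3.1.** *Algorithm 1 runs in polynomial time. Its output satisfies $Y\succeq0$, $\langle Y,B_0\rangle=1$, and*
$$\langle Y,B(v)\rangle\le\varepsilon|v|\qquad\text{for every }v\in R^d\text{ with }\pi(B(v))\le r. \tag{3.1}$$

*Proof.* For the analysis, put $D_i=\sum_j(G^{-1/2})_{ij}C_j$. Then
$$S=\sum_iD_i^2\succeq0,\qquad \|S\|\le\mathrm{tr}\,S=\mathrm{tr}\big(G^{-1}(G-\eta I)\big)\le d .$$

(i) *One contraction.* Let $e=u/|u|$. Since $|u_0|\ge1$, the unit vectors $e$ and $u_0/|u_0|$ differ by at most $\sqrt K/(8K^3)$. Their Rayleigh quotients for $S$ therefore differ by at most $d/(4K^2)$. As $d/K\le1/(2r)$,
$$\sum_i|D_ie|^2=e^TSe\ \ge\ \beta:=\frac1{2r}\Big(1-\frac1{4K}\Big).$$

Put $\theta=1-(1-\zeta)^2$ and $\chi=2\theta-\theta^2=1-(1-\zeta)^4$, so that $\zeta\le\chi\le1/(4K)$. For $D_i'=(I-\zeta ee^T)D_i(I-\zeta ee^T)$ we have
$$\|D_i'\|_F^2=\|D_i\|_F^2-2\theta|D_ie|^2+\theta^2(e^TD_ie)^2\le\|D_i\|_F^2-\chi|D_ie|^2 .$$
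Let $G'$ be the next value of $G$. By concavity of $\ln\det$,
$$\ln\det G'-\ln\det G\le\mathrm{tr}\big(G^{-1}(G'-G)\big)=\sum_i\big(\|D_i'\|_F^2-\|D_i\|_F^2\big)\le-\chi\beta .$$

(ii) *Running time.* Since $\eta\le1$, initially $\det G\le L^d$. At all times $\det G\ge\eta^d$. Hence the number $t$ of contractions satisfies
$$\chi t\le\frac d\beta\ln\frac L\eta=\frac{K-1}{1-1/(4K)}\,\ln\frac L\eta. \tag{3.2}$$
In particular, $t\le32K^3\ln(rL/\varepsilon^2)$.

Each factor in Step 2 has norm at most one, and its entries have a common denominator bounded by a polynomial in $K$. Thus the entries of $Z$ have $O((t+1)\log K)$ bits. All other quantities are recomputed from $Z$ and the input in exact rational arithmetic. The running time is therefore polynomial.

(iii) *The trace of $C_0$ stays large compared with $\sqrt\eta$.* We have $(\det Z)^4=(1-\chi)^t$. The arithmetic–geometric mean inequality and $\det B_0\ge1$ give
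$$(\mathrm{tr}\,C_0)^2\ge(\det Z)^{4/K}\ge\exp\Big(-\frac{\chi t}{K(1-\chi)}\Big).$$
By (3.2),
$$\frac{\chi t}{K(1-\chi)}\le\frac{1-1/K}{(1-1/(4K))^2}\,\ln\frac L\eta\le\Big(1-\frac1{2K}\Big)\ln\frac L\eta .$$
Consequently,
$$(\mathrm{tr}\,C_0)^2\ge(\eta/L)^{1-1/(2K)}=r\eta/\varepsilon^2. \tag{3.3}$$

(iv) *The output.* Clearly $Y\succeq0$ and $\langle Y,B_0\rangle=1$. Fix $v$ and put $C=Z^TB(v)Z$. Then $C=\sum_iw_iD_i$ with $w=G^{1/2}v$. For every unit vector $e$, the Cauchy–Schwarz inequality and the stopping test give
$$|Ce|^2\le|w|^2\sum_i|D_ie|^2\le\frac{v^TGv}{2r}.$$
Thus
$$2r\|C\|^2\le\|C\|_F^2+\eta|v|^2. \tag{3.4}$$

Suppose that $\pi(B(v))\le r$. The positive eigenvalues of $C$ then sum to at most $r\|C\|$, so
$$\sum_j|\lambda_j(C)|\le2r\|C\|-\mathrm{tr}\,C .$$
Multiplying by $\|C\|$ yields $\|C\|_F^2\le2r\|C\|^2-\|C\|\,\mathrm{tr}\,C$. Together with (3.4), this gives $\|C\|\,\mathrm{tr}\,C\le\eta|v|^2$.

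If $\mathrm{tr}\,C>0$, we also have $\mathrm{tr}\,C\le r\|C\|$, and hence $(\mathrm{tr}\,C)^2\le r\eta|v|^2$. So in all cases $\mathrm{tr}\,C\le\sqrt{r\eta}\,|v|$. Since $\langle Y,B(v)\rangle=\mathrm{tr}\,C/\mathrm{tr}\,C_0$, inequality (3.1) follows from (3.3). ∎

When $r=0$ we have $K=1$, and the conclusions of Theorem 3.1 hold trivially with $Y=B_0^{-1}$.

We now obtain a substitute for the subgradient inequality. From $R_0$ and the data, compute an integer $\Theta\ge1$ of polynomial length such that $|y|\le\Theta$ and $\|A(y)\|\le\Theta$ on $\mathcal X$.

**Theorem 3.2.** *Let the data be rational, let $\mathcal X$ be admissible, and let $K\le n$. Given rational $x\in\mathcal X$ and $\varepsilon\in(0,1]$, one can compute in polynomial time a rational number $\omega$ and a rational vector $g$ such that*
$$\lambda_K(A(x))\le\omega+\varepsilon \tag{3.5}$$
*and*
$$\lambda_k(A(y))\ge\omega+\langle g,y-x\rangle-\varepsilon\qquad\text{for all }y\in\mathcal X. \tag{3.6}$$

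*Proof.* By bisection and Proposition 2.1, find $\omega$ with $\omega<\lambda_K(A(x))\le\omega+\varepsilon$. Then find an integer $n\times K$ matrix $Q$ with
$$Q^T(A(x)-\omega I)Q\succ0 .$$
Set $B_0=Q^TQ$ and $B_i=Q^TA_iQ$ for $1\le i\le m$. The matrix $B_0$ is integral and positive definite, so $\det B_0\ge1$. Apply Theorem 3.1 with tolerance $\varepsilon/(5\Theta)$, and put $g_i=\langle Y,B_i\rangle$.

For $y\in\mathcal X$, let $\tau=\lambda_k(A(y))-\omega$ and $v=(-\tau,y-x)$. Then $|v|\le5\Theta$ and
$$B(v)=Q^T\big(A(y)-\lambda_k(A(y))I\big)Q-Q^T(A(x)-\omega I)Q .$$
By (2.1), $\pi(B(v))\le r$. Hence (3.1) gives $-\tau+\langle g,y-x\rangle\le\varepsilon$, which is (3.6). ∎

**Remark 3.1.** We have $g_i=\langle QYQ^T,A_i\rangle$, where $QYQ^T$ is positive semidefinite and has trace one. This is the familiar form of a subgradient of $\lambda_1(A(\cdot))$. The position of $\lambda_k$ within a multiple eigenvalue plays no role in the construction.

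## 4. A global algorithm and the optimality of its index loss

### 4.1. Cutting-plane scheme

**Algorithm 2.** Global scheme for $(P)$.

**Step 0. (Initialization)** Set $\varepsilon'=\varepsilon/3$, $\theta=\varepsilon'/(2\Theta)$ and $\nu_0=(\theta/(mR_0))^m$.

**Step 1. (Cuts)** Run the method of Proposition 2.2. At a query $x_j\notin\mathcal X$, answer with a separating vector. At a query $x_j\in\mathcal X$, compute $(\omega_j,g_j)$ by Theorem 3.2 with tolerance $\varepsilon'$. If $g_j=0$, return $x_j$. Otherwise answer with $g_j$.

**Step 2. (Output)** Return a feasible query with the smallest value of $\omega_j$.

**Theorem 4.1.** *Let $A_0,\dots,A_m\in S_n$ be rational, let $\mathcal X$ be admissible, and suppose that $2(m+1)(k-1)+1\le n$. Algorithm 2 returns $\hat x\in\mathcal X$ with*
$$\lambda_{2(m+1)(k-1)+1}(A(\hat x))\le\min_{y\in\mathcal X}\lambda_k(A(y))+\varepsilon .$$
*It is deterministic, and its running time is polynomial in the input length and $\log(1/\varepsilon)$. The numbers $m$, $n$ and $k$ are part of the input.*

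*Proof.* The running time follows from Proposition 2.2 and Theorem 3.2. If some $g_j$ vanishes, the assertion follows at once from (3.5) and (3.6). Assume that this does not happen.

Let $y^*$ solve $(P)$, with value $\lambda^*$. The set $\mathcal X$ contains a cube of side $1/(mR_0)$. Hence
$$\mathcal X_\theta=y^*+\theta(\mathcal X-y^*)\subset\mathcal X$$
has volume at least $\nu_0$. For $y\in\mathcal X_\theta$ we have $\|A(y)-A(y^*)\|\le2\theta\Theta=\varepsilon'$, and so $\lambda_k(A(y))\le\lambda^*+\varepsilon'$.

By Proposition 2.2, some $y\in\mathcal X_\theta$ violates one of the cuts. Separating vectors cut off no point of $\mathcal X$, so there is a feasible query $x_j$ with $\langle g_j,y-x_j\rangle>0$. By (3.6),
$$\omega_j\le\lambda_k(A(y))+\varepsilon'\le\lambda^*+2\varepsilon'.$$
The returned point has a value of $\omega$ that is no larger. Now (3.5) gives $\lambda_K(A(\hat x))\le\lambda^*+3\varepsilon'$. ∎

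Minorants can be added, so the method also covers sums of consecutive interior eigenvalues.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $c_1,\dots,c_k\ge0$ be rational weights, in any order, with sum one. In polynomial time one can find $\hat x\in\mathcal X$ with*
$$\sum_{j=1}^kc_j\lambda_{2(m+1)(j-1)+1}(A(\hat x))\le\min_{y\in\mathcal X}\sum_{j=1}^kc_j\lambda_j(A(y))+\varepsilon .$$

*Proof.* Apply Theorem 3.2 for each index $j\le k$, and average the pairs $(\omega,g)$ with the weights $c_j$. Then (3.5) and (3.6) hold for the two weighted sums, and the proof of Theorem 4.1 applies unchanged. ∎

### 4.2. Optimality of the index loss

The reduction has two stages. The first encodes SELECTION SUM by the question whether a projected polyhedron touches a parabola. The second turns a small distance from the parabola into many positive eigenvalues.

Fix an instance with $E_i\subset\{0,\dots,N\}$, where $N\ge1$. We assume that
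$$\sum_i\min E_i\le b\le\sum_i\max E_i, \tag{4.1}$$
since otherwise it is plainly unsolvable. Put $w_i=(16N+1)^{-i}$ and $\nu=3s+1$. On vectors $\xi=(\mu,a,u,v)\in R\times R^s\times R^s\times R^s$, define the linear forms
$$t_i=\sum_{l>i}w_la_l,\qquad z=\sum_iw_ia_i,\qquad q=\sum_i(w_i^2u_i+2w_iv_i).$$
Let $\mathcal C$ be the polyhedral cone given by the following constraints, for $1\le i\le s$:
$$\mu\ge0,\qquad(\min E_i)\mu\le a_i\le(\max E_i)\mu,\qquad\sum_la_l=b\mu, \tag{4.2}$$
$$u_i-(c+c')a_i+cc'\mu\ge0\qquad(c,c'\in E_i\text{ equal or consecutive}), \tag{4.3}$$
$$v_i-ct_i+\frac{w_i}{16}\big(u_i-2ca_i+c^2\mu\big)\ge0\qquad(c\in E_i). \tag{4.4}$$
Whenever $a\in[0,N]^s$, we have $0\le t_i\le w_i/16$ and $0\le z\le1/16$.

**Lemma 4.1.** *Let $\gamma=w_s^2/16$.*

(1) *If the instance is solvable, there is $\xi^*\in\mathcal C\cap[0,N^2]^\nu$ with $\mu=1$ and $q=z^2$.*

(2) *If it is unsolvable, then for all $\xi\in\mathcal C$ and all complex $\alpha,\beta$ with $|\alpha|+|\beta|=1$,*
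$$\Phi_{\alpha,\beta}(\xi):=|\alpha|^2q+2\,\mathrm{Re}(\alpha\bar\beta)\,z+|\beta|^2\mu\ \ge\ \gamma\mu .$$

*Proof.* (1) For any selection $a_i\in E_i$, set $\mu=1$, $u_i=a_i^2$ and $v_i=a_it_i$. The left side of (4.3) is $(a_i-c)(a_i-c')\ge0$. The left side of (4.4) is
$$(a_i-c)t_i+\frac{w_i}{16}(a_i-c)^2 .$$
It is nonnegative because $a_i-c$ is an integer and $0\le t_i\le w_i/16$. Also $q=z^2$. If the selection sums to $b$, this vector is the required $\xi^*$.

(2) By (4.1), some convex combination of the vectors just constructed for the smallest and the largest selections lies in $\mathcal C$. Thus $\mathcal C$ has a point with $\mu=1$, and its points with $\mu>0$ are dense in it. By homogeneity, we may assume that $\mu=1$.

Let $c_i\in E_i$ be nearest to $a_i$, and put $\Delta_i=|a_i-c_i|$ and $V_i=u_i-a_i^2$. We claim that
$$V_i\ge\max\{\Delta_i^2,\ \Delta_i/2\}. \tag{4.5}$$
If $\Delta_i=0$, use (4.3) with $c=c'=c_i$. Otherwise $a_i$ lies between $c_i$ and a consecutive element $c'$, and (4.3) gives $V_i\ge\Delta_i|c'-a_i|$. Since $|c'-a_i|\ge\max\{\Delta_i,1/2\}$, the claim follows.

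By (4.4) with $c=c_i$, and then by (4.5),
$$v_i-a_it_i\ge-\frac{w_i}{16}\big(\Delta_i+V_i+\Delta_i^2\big)\ge-\frac{w_i}4V_i .$$
The integer $\sum_ic_i$ differs from $b=\sum_ia_i$, so $\sum_i\Delta_i\ge1$. Therefore
$$q-z^2=\sum_i\big(w_i^2V_i+2w_i(v_i-a_it_i)\big)\ge\frac12\sum_iw_i^2V_i\ge\frac{w_s^2}4 .$$

Finally, $\Phi_{\alpha,\beta}(\xi)=|\alpha|^2(q-z^2)+|\alpha z+\beta|^2$. If $|\alpha|\ge1/2$, the first term is at least $\gamma$. Otherwise $|\alpha z+\beta|\ge1/4$, and the second term is at least $\gamma$. ∎

Clear denominators and write
$$\mathcal C=\{\xi:\ \ell(\xi)\ge0\text{ for all }\ell\in\mathcal L\},$$
where the forms have integer coefficients of modulus at most $M$, and $\mu\in\mathcal L$. Put $\Gamma=\nu!\,M^\nu$. The coefficient vectors of $\mu$, $z$ and $q$ have $\ell_1$-norm at most one, so that of $\Phi_{\alpha,\beta}-\gamma\mu$ has $\ell_1$-norm at most two. For an unsolvable instance, Lemma 4.1 and Proposition 2.3 give
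$$\ell(\xi)\ge-\varepsilon\ \text{ for all }\ell\in\mathcal L\quad\Longrightarrow\quad\Phi_{\alpha,\beta}(\xi)\ge\gamma\mu(\xi)-2\Gamma\varepsilon. \tag{4.6}$$

Now fix an integer $J\ge2$. The decision variable is
$$x=(\xi_0,\dots,\xi_{2J-2})\in R^m,\qquad m=(3s+1)(2J-1).$$
For $\ell\in\mathcal L$, define the Hankel matrix
$$H_\ell(x)=\big(\ell(\xi_{i+j})\big)_{i,j=0}^{J-1}.$$
We link the vectors $\xi_j$ by the linear equations
$$\mu(\xi_0)=1,\qquad\mu(\xi_{j+1})=z(\xi_j),\qquad\mu(\xi_{j+2})=q(\xi_j)\qquad(0\le j\le2J-4). \tag{4.7}$$

**Lemma 4.2.** *Let $\varepsilon_0=\gamma^J/(4\Gamma+4)$.*

(1) *If the instance is solvable, some $x\in[0,N^2]^m$ satisfies (4.7) and makes every $H_\ell(x)$ positive semidefinite of rank at most one.*

(2) *Suppose that it is unsolvable. If each equation in (4.7) holds with error at most $\varepsilon_0$, and $H_\ell(x)\succeq-\varepsilon_0I$ for all $\ell\in\mathcal L$, then $H_\mu(x)\succeq\varepsilon_0I$.*

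*Proof.* (1) Put $z^*=z(\xi^*)$ and $\xi_j=(z^*)^j\xi^*$. Then (4.7) holds, and $H_\ell(x)=\ell(\xi^*)hh^T$ with $h=(1,z^*,\dots,(z^*)^{J-1})^T$.

(2) For a real polynomial $f(t)=\sum_jf_jt^j$ of degree at most $2J-2$, set
$$\xi[f]=\sum_jf_j\xi_j,\qquad\varphi(f)=\mu(\xi[f]).$$
Identify polynomials with their coefficient vectors. For a complex polynomial $P$ of degree at most $J-1$, let $|P|^2$ denote the real polynomial $P\bar P$, where $\bar P$ has the conjugate coefficients. Then
$$\ell\big(\xi[\,|P|^2\,]\big)=P^*H_\ell(x)P. \tag{4.8}$$

Call $\alpha t+\beta$ a *normalized factor* if $|\alpha|+|\beta|=1$. Let $P$ be a product of at most $J-2$ normalized factors, and let $f=|P|^2$. Both $P$ and $f$ have $\ell_1$-norm at most one. By (4.8), $\ell(\xi[f])\ge-\varepsilon_0$ for all $\ell\in\mathcal L$. The approximate equations (4.7) give
$$|\varphi(tf)-z(\xi[f])|\le\varepsilon_0,\qquad|\varphi(t^2f)-q(\xi[f])|\le\varepsilon_0 .$$
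For any further normalized factor, (4.6) therefore yields
$$\varphi\big(|\alpha t+\beta|^2f\big)\ge\Phi_{\alpha,\beta}(\xi[f])-\varepsilon_0\ge\gamma\,\varphi(f)-(2\Gamma+1)\varepsilon_0 .$$

Start from $\varphi(1)\ge1-\varepsilon_0$ and iterate. Since $\gamma\le1/2$, every product $P_0$ of $J-1$ normalized factors satisfies
$$\varphi(|P_0|^2)\ge\gamma^{J-1}-\varepsilon_0-2(2\Gamma+1)\varepsilon_0\ge\varepsilon_0 .$$

By the fundamental theorem of algebra, every nonzero real polynomial $P$ of degree at most $J-1$ equals $cP_0$ for such a product $P_0$ and a complex number $c$. Here the constant $1$ is allowed as a normalized factor. Since $\|P\|_2\le\|P\|_1\le|c|$,
$$P^TH_\mu(x)P=|c|^2\varphi(|P_0|^2)\ge\varepsilon_0\|P\|_2^2 .$$
This proves the lemma. ∎

**Theorem 4.2.** *Take an instance of SELECTION SUM with $s$ lists that satisfies (4.1), and integers $r\ge1$ and $J\ge2$. In time polynomial in the input length, $r$ and $J$, one can construct a rational affine symmetric mapping $A$ in $m=(3s+1)(2J-1)$ variables with the following properties.*

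(1) *If the instance is solvable, then $\lambda_{r+1}(A(x))\le0$ for some $x\in[-1,1]^m$.*

(2) *If it is unsolvable, then $\lambda_{rJ}(A(x))\ge1$ for all $x\in R^m$.*

*Proof.* Let $D(x)$ be block diagonal. Its blocks are the matrices $-H_\ell(x)$ for $\ell\in\mathcal L$, and the residuals of the equations (4.7), each taken with both signs. Put
$$\tilde A(x)=\varepsilon_0^{-1}\,I_r\otimes\Big(H_\mu(x)\oplus\big(I_J\otimes D(x)\big)\Big),\qquad A(x)=\tilde A(N^2x).$$
The order of $A$ and the length of $\varepsilon_0$ are polynomially bounded.

In the solvable case, take $x$ from Lemma 4.2(1). Then $D(x)\preceq0$ and $\pi(H_\mu(x))\le1$, so $\pi(\tilde A(x))\le r$. The point $x/N^2$ lies in the cube.

In the unsolvable case, take any $x$. Either $\lambda_1(D(x))\ge\varepsilon_0$, or Lemma 4.2(2) applies and gives $H_\mu(x)\succeq\varepsilon_0I$. In both cases $\tilde A(x)$ has at least $rJ$ eigenvalues that are at least one. ∎

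**Theorem 4.3.** *Fix $k\ge2$. The following statements hold even if $\mathcal X=[-1,1]^m$ and $\varepsilon=1/2$.*

(1) *Let $\rho$ be computable, with $\rho(m)/m\to0$. Unless FPT = W[1], no polynomial-time algorithm has index loss $\rho$. This remains true if the running time may contain an additional computable factor $F(m)$.*

(2) *Let $\delta\in(0,1)$. Unless P = NP, no polynomial-time algorithm has index loss $\lfloor m^{1-\delta}\rfloor$.*

*Proof.* Apply Theorem 4.2 with $r=k-1$ and with a value of $J$ such that
$$\rho\big((3s+1)(2J-1)\big)<J. \tag{4.9}$$
Then $\rho(m)r+1\le rJ$. In the solvable case, an algorithm with index loss $\rho$ returns $\hat x$ with $\lambda_{rJ}(A(\hat x))\le1/2$. In the unsolvable case, every point has $\lambda_{rJ}\ge1$. Proposition 2.1 distinguishes the two outcomes.

(1) Since $\rho(m)=o(m)$, for each $s$ some $J\ge2$ satisfies (4.9). The least such $J$ is a computable function of $s$, and so is $m$. We would thus solve SELECTION SUM in time $F_1(s)$ times a polynomial, with $F_1$ computable. By Lemma 2.1, FPT = W[1].

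(2) Take $J=(6s+2)^{\lceil1/\delta\rceil}$. Then $m<(6s+2)J\le J^{1+\delta}$, so $m^{1-\delta}<J$ and (4.9) holds. The reduction is polynomial, and Lemma 2.1 gives P = NP. ∎

**Remark 4.1.** The entries in Theorem 4.2 have polynomial length but large magnitude. Theorem 4.3 thus concerns the same notion of polynomial time as Theorem 4.1. It makes no claim about algorithms whose cost is polynomial in the magnitude of the entries and in $1/\varepsilon$.

## 5. An application

We now turn to rank minimization. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote the singular values of a rectangular matrix, continued by zeros.

**Corollary 5.1.** *Let $M(x)$ be a rectangular matrix that depends affinely on $x\in R^m$, with rational data. Let $\mathcal X$ be admissible and let $0\le r<\min\{\text{number of rows},\text{number of columns}\}$. In polynomial time one can find $\hat x\in\mathcal X$ with*
$$\sigma_{2(m+1)r+1}(M(\hat x))\le\min_{x\in\mathcal X}\sigma_{r+1}(M(x))+\varepsilon .$$
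*In particular, if some feasible matrix has rank at most $r$, then $M(\hat x)$ is within $\varepsilon$, in spectral norm, of a matrix of rank at most $2(m+1)r$.*

*Proof.* Apply Theorem 4.1 to
$$A(x)=\begin{pmatrix}0&M(x)\\M(x)^T&0\end{pmatrix}\oplus0_K ,$$
which satisfies $\lambda_j(A(x))=\sigma_j(M(x))$ for $j\le K$. The last assertion follows by truncating the singular value decomposition. ∎

Next consider a semidefinite system in standard form, with rational data:
$$X\in S_n,\qquad X\succeq0,\qquad\langle F_i,X\rangle=c_i\quad(1\le i\le p). \tag{5.1}$$
If it is feasible, it has a solution of rank at most $\sqrt{2p}$ [13, 14]. One might hope to do much better when a solution of rank one is known to exist. The next theorem shows that the corresponding decision problem is hard for every smaller power of $p$.

**Theorem 5.1.** *For every $\delta\in(0,1)$, it is NP-hard to distinguish the following two cases.*

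(1) *System (5.1) has a solution of rank one.*

(2) *System (5.1) has no solution of rank at most $\max\{n^{1-\delta},\,p^{(1-\delta)/2}\}$.*

*Proof.* Use the construction of Section 4.2 with $J=|\mathcal L|^{\lceil1/\delta\rceil}$, and let $n=J|\mathcal L|$. Partition $X\in S_n$ into $J\times J$ blocks indexed by $\mathcal L$. Require that the diagonal blocks equal $H_\ell(x)$ for some common $x$ satisfying (4.7), and leave the other blocks free.

The equations (4.7) are consistent, so this defines a nonempty rational affine subspace of $S_n$. Gaussian elimination describes it by $p\le n^2$ equations in polynomial time. Add the condition $X\succeq0$.

If the instance is solvable, Lemma 4.2(1) gives $H_\ell(x)=h_\ell h_\ell^T$ for real vectors $h_\ell$, with $h_\mu\ne0$. Concatenate them into a vector $h$. Then $X=hh^T$ is a solution of rank one.

If the instance is unsolvable, the diagonal blocks of any solution $X$ are positive semidefinite. By Lemma 4.2(2), the block $H_\mu(x)$ is positive definite, so $\mathrm{rank}\,X\ge J$. Since $n\le J^{1+\delta}$,
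$$p^{(1-\delta)/2}\le n^{1-\delta}\le J^{1-\delta^2}<J .$$
Lemma 2.1 completes the proof. ∎

## 6. Conclusions

An arbitrary eigenvalue of an affine symmetric mapping has computable global affine minorants, once its index is shifted. For rational data on an admissible set, these minorants give a polynomial algorithm with index loss $2(m+1)$ whenever the shifted index is at most $n$. Unless FPT = W[1], no computable loss of smaller order is possible, even for the second largest eigenvalue. The same reduction shows that the minimum rank of a semidefinite system is NP-hard to approximate within $n^{1-\delta}$.

Three questions remain. We do not know the best constant in front of $m$, or whether every positive constant can be attained. Theorem 5.1 uses the constraint $X\succeq0$, so it does not cover rank minimization under linear equations alone. Finally, we have not tested the algorithms numerically. It would be natural to use the minorants of Section 3 in a bundle method, and to pass its output to a local scheme such as that of [5].
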